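# Simpler ExpTime Tableaux with Global Caching for SHOQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Golińska-Pilarek presented an ExpTime tableau decision procedure for satisfiability of $\mathcal{SHOQ}$ knowledge bases with numbers in unary, using global caching and integer linear feasibility checking. We give a short, self-contained proof that such a procedure exists, by means of a different and much smaller calculus. Every node of our tableau carries the facts collected so far about named individuals, and a model is read off from the surviving nodes at which this set of facts is maximal. No individuals are merged and no node is expanded twice. The procedure runs in time $2^{O(N^3)}$ on inputs of size $N$, whether numbers are written in unary or in binary.

## 1 Introduction

Description logics describe a domain by means of concepts, roles and individuals. Their central reasoning task is to decide whether a knowledge base has a model. The logic $\mathcal{SHOQ}$ adds transitive roles, role hierarchies, nominals and qualified number restrictions to the basic logic $\mathcal{ALC}$. Its satisfiability problem is ExpTime-complete; Glimm, Horrocks and Sattler [3] proved the upper bound with alternating automata.

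The tableau algorithms of Horrocks and Sattler [6] and of Faddoul and Haarslev [2] do not reach this bound. Nguyen and Golińska-Pilarek [11] presented the first ExpTime tableau procedure for $\mathcal{SHOQ}$. It combines global caching [13, 5] with Nguyen's use of integer linear constraints [9]. Their bound is stated for unary numbers, and for binary numbers when either all at-most or all at-least restrictions have numbers bounded by the input size. Nguyen later treated nominals in a similar way for hybrid PDL [10].

For neighbouring logics, Kaminski, Schneider and Smolka [7] handle nominals by type elimination, which starts from the set of all types. Goré, Kupke, Pattinson and Schröder [4] combine nominals with global caching for coalgebraic logics that have a tractable set of tableau rules. Kupke, Pattinson and Schröder [8] replace such rules by a one-step satisfiability test. They give a global caching algorithm for logics without nominals and, separately, an ExpTime bound with nominals that covers $\mathcal{ALCOQ}$ with binary numbers.

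In this paper we reprove the main result of [11]: *satisfiability of $\mathcal{SHOQ}$ knowledge bases has an ExpTime tableau decision procedure with global caching and integer linear feasibility checking, which is correct for every expansion strategy.* We need no assumption on the coding of numbers. The proof uses a new calculus; it does not verify the particular rules of [11] (see Remark 4.3), and it relies on no result from the literature.

The simplification comes from letting the facts about named individuals grow along the edges of the graph and proving completeness by a maximality argument. We have not seen this argument used for such tableaux before. The other ingredients are known and are credited where they appear.

Section 2 contains the preliminaries. Section 3 explains which difficulties of the earlier method disappear. Section 4 presents the calculus and states its properties, and Section 5 concludes. The properties are proved in the Appendix.

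## 2 Preliminaries

### 2.1 Notation and Semantics of SHOQ

We write $A$ for concept names, $r,s,t$ for roles and $a,b$ for individual names. A *knowledge base* $KB=\langle\mathcal R,\mathcal T,\mathcal A\rangle$ has three finite components:

- an RBox $\mathcal R$ of axioms $r\sqsubseteq s$ and $t\circ t\sqsubseteq t$;
- a TBox $\mathcal T$ of axioms $C\sqsubseteq D$ and $C\doteq D$;
- an ABox $\mathcal A$ of assertions $a:C$, $r(a,b)$ and $a\not\doteq b$.

Let $\sqsubseteq_{\mathcal R}$ be the reflexive and transitive closure of the inclusions $r\sqsubseteq s$ in $\mathcal R$. A role $t$ is *transitive* if $t\circ t\sqsubseteq t$ is in $\mathcal R$. A role $s$ is *simple* if there is no transitive $t\sqsubseteq_{\mathcal R}s$. Concepts are built from $\top$, $\bot$, concept names and *nominals* $\{a\}$ by $\neg$, $\sqcap$, $\sqcup$, $\exists r.C$, $\forall r.C$, ${\geq}n\,s.C$ and ${\leq}n\,s.C$, where $s$ is simple.

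Interpretations $\mathcal I$ and models are defined as usual. In particular, $\{a\}^{\mathcal I}=\{a^{\mathcal I}\}$ and, for ${\bowtie}\in\{\leq,\geq\}$,
$$y\in({\bowtie}n\,r.C)^{\mathcal I}\quad\text{iff}\quad \sharp\{z\in C^{\mathcal I}\mid\langle y,z\rangle\in r^{\mathcal I}\}\bowtie n .$$
Different names may denote the same element. $KB$ is *satisfiable* if it has a model.

We push negations inwards, and we write $\exists r.C$ as ${\geq}1\,r.C$, ${\geq}0\,s.C$ as $\top$, and ${\leq}0\,s.C$ as $\forall s.\neg C$. All concepts then have the form
$$\top\mid\bot\mid A\mid\neg A\mid\{a\}\mid\neg\{a\}\mid C\sqcap D\mid C\sqcup D\mid\forall r.C\mid{\geq}n\,r.C\mid{\leq}n\,r.C\qquad(n\geq1).$$
The last two forms are called *restrictions*. The role of a restriction is simple, except possibly in ${\geq}1\,r.C$. We denote the normal form of $\neg C$ by $\overline C$. Counting the first six forms as leaves, $C$ and $\overline C$ have syntax trees of the same height.

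Next, we replace $r(a,b)$ by $a:{\geq}1\,r.\{b\}$ and $a\not\doteq b$ by $a:\neg\{b\}$. We split $C\doteq D$ into two inclusions and replace $C\sqsubseteq D$ by $\overline C\sqcup D$. Thus $\mathcal A$ contains only assertions $a:C$, and $\mathcal T$ is a set of concepts required to hold everywhere. These changes preserve the models and increase the size at most linearly.

Fix a knowledge base $KB$ of this form. Let $N$ be its size in bits and $\mathbf I$ the set of its individual names. By adding $a:\top$ if necessary, we assume $\mathbf I\neq\emptyset$.

### 2.2 An Integer Feasibility Problem

The following is a simple case of dynamic programming for integer programs (cf. Papadimitriou [12]).

**Lemma 2.1.** *Consider constraints $\sum_{j=1}^m c_{ij}x_j\bowtie_i n_i$ for $1\leq i\leq l$, with $c_{ij}\in\{0,1\}$, ${\bowtie_i}\in\{\leq,\geq\}$ and $n_i\in\mathbb N$. Whether they have a solution in $\mathbb N$ can be decided in time polynomial in $m$ and $\prod_i(n_i+2)$.*

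*Proof.* Take the graph whose vertices are the vectors $u\in\mathbb N^l$ with $u_i\leq n_i+1$ for all $i$. For each $j$, draw an edge from $u$ to the vector with entries $\min(u_i+c_{ij},\,n_i+1)$. The vertices reachable from $0$ are exactly the vectors with entries $\min(\sum_jc_{ij}x_j,\,n_i+1)$ for some $x\in\mathbb N^m$. Truncating a number at $n_i+1$ does not change how it compares with $n_i$. So a solution exists iff some reachable $u$ has $u_i\bowtie_i n_i$ for all $i$. ∎

## 3 The Earlier Method and Its Difficulties

A tableau with global caching examines the successors of an element independently. Nominals threaten this independence, since two successors may both turn out to be $a$ and may ask for incompatible properties of $a$.

In [11], ABoxes form one layer of the graph and unnamed individuals form another. A new fact about $a$ found in the second layer must be sent back to the first. This is done by deleting an edge and re-expanding an ABox node with a cut, and it requires statuses that are relative to ABox nodes. Further rules merge names, merge successors, and count named successors separately from unnamed ones. The proofs have to account for the interaction of all these mechanisms.

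We never send facts back. A node consists of an ABox together with a description of one further element $*$. If $*$ turns out to be $a$, its properties are copied to $a$. A transition replaces the description of $*$ and keeps the ABox, so the requirements of all named individuals are examined again against the enlarged ABox.

Different branches may still enlarge the ABox in incompatible ways, but they need not be reconciled. Among the nodes that survive, choose one with a maximal ABox. None of its surviving descendants adds anything to that ABox. They therefore all agree on the named individuals, and they suffice to build a model.

## 4 ExpTime Tableaux for SHOQ

### 4.1 Data Structures and the Tableau Framework

Let $*$ be a new individual name, which never occurs inside a concept, and let $\alpha$ range over $\mathbf I\cup\{*\}$. A *label* is a finite set $\Gamma$ of assertions $\alpha:C$. We put
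$$\Gamma(\alpha)=\{C\mid(\alpha:C)\in\Gamma\},\qquad \mathit{Named}(\Gamma)=\{(a:C)\in\Gamma\mid a\in\mathbf I\},$$
and call $\mathit{Named}(\Gamma)$ the *named part* of $\Gamma$.

We construct a rooted directed graph with global caching: an edge to a label that is already present leads to the existing node. We may therefore identify nodes with their labels. A node has the status *unexpanded* when it is created, and may later become *expanded* and then *closed*. Initially there is only the root
$$\nu=\mathcal A\ \cup\ \{a:\{a\}\mid a\in\mathbf I\}\ \cup\ \{\alpha:C\mid\alpha\in\mathbf I\cup\{*\},\ C\in\mathcal T\}.$$

The rules below are applied in any order. A node is *live* if it is reachable from $\nu$ by a path with no closed node, endpoints included. The construction may stop as soon as no rule applies to a live node, in particular when $\nu$ is closed. The resulting graph is a *tableau for $KB$*.

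### 4.2 Tableau Rules

**The static rules.** Each static rule has premises and zero, one or two alternatives.

| Rule | Premises | Alternatives |
|---|---|---|
| $(\bot)$ | $\alpha:\bot$, or both $\alpha:C$ and $\alpha:\overline C$ | none |
| $(\sqcap)$ | $\alpha:C\sqcap D$ | $\{\alpha:C,\ \alpha:D\}$ |
| $(\sqcup)$ | $\alpha:C\sqcup D$ | $\{\alpha:C\}$; $\{\alpha:D\}$ |
| (O) | $\alpha:\{a\}$ and $\alpha:C$ | $\{a:C\}$ |
| (Q) | $\alpha:{\geq}n\,r.C$ with $n\geq2$ | $\{\alpha:{\leq}1\,r.\{a\}\mid a\in\mathbf I\}$ |

An instance of a rule is *pending* in $\Gamma$ if $\Gamma$ contains its premises and includes none of its alternatives. A *state* is a node with no pending instance. To expand an unexpanded non-state $\Gamma$, choose one pending instance, connect $\Gamma$ to $\Gamma\cup\Theta$ for each of its alternatives $\Theta$, and mark $\Gamma$ as expanded.

**The transitional rule.** Let $X$ be a set of concepts. We describe a possible successor of an element satisfying $X$ by a pair $e=\langle\rho,Y\rangle$. Here $\rho$ is a set of roles of $KB$ that is upward closed under $\sqsubseteq_{\mathcal R}$, and $Y$ consists of:

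- (Y1) the concepts of $\mathcal T$;
- (Y2) $C$, for each $\forall r.C\in X$ with $r\in\rho$;
- (Y3) $\forall t.C$, for each $\forall r.C\in X$ and each transitive $t\in\rho$ with $t\sqsubseteq_{\mathcal R}r$;
- (Y4) a choice of $C$ or $\overline C$, for each restriction ${\bowtie}n\,r.C\in X$ with $r\in\rho$.

A restriction ${\bowtie}n\,r.C$ *counts* $e$ if $r\in\rho$ and $C\in Y$. Let $\mathit{Succ}(X)$ be the set of all such pairs that are counted by at least one $\geq$-restriction in $X$. The system $\mathit{ILC}(X)$ has a variable $x_e$ over $\mathbb N$ for each $e\in\mathit{Succ}(X)$, and the constraints
$$\sum\{x_e\mid {\bowtie}n\,r.C\text{ counts }e\}\ \bowtie\ n\qquad\text{for all restrictions }{\bowtie}n\,r.C\in X.$$

To expand an unexpanded state $\Gamma$, connect it to
$$\Gamma[e]=\mathit{Named}(\Gamma)\cup\{*:C\mid C\in Y\}$$
for every $\alpha$ and every $e=\langle\rho,Y\rangle\in\mathit{Succ}(\Gamma(\alpha))$, and mark $\Gamma$ as expanded.

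**The closing rule.** A set $W$ of nodes *supports* an expanded node $\Gamma$ if

- $\Gamma$ is a non-state and has a successor in $W$, or
- $\Gamma$ is a state and, for every $\alpha$, the system $\mathit{ILC}(\Gamma(\alpha))$ has a solution with $x_e=0$ whenever $\Gamma[e]\notin W$.

An expanded node may be marked as closed if the set of non-closed nodes does not support it.

Rule (O) is the usual nominal rule of hybrid tableaux [1]. The valid concepts ${\leq}1\,r.\{a\}$ serve the same purpose in [14, 11]. Conditions (Y3) and (Y4) are the standard transitivity and choice rules [6]. Testing a state by arithmetic constraints on its successors follows [9, 11]; see also [8].

### 4.3 Illustrative Examples

In both examples $\mathcal R=\mathcal T=\emptyset$, and the rules are applied exhaustively.

**Example 4.1.** Let $\mathcal A=\{a:\exists r.C_1,\ a:\exists r.C_2\}$, where $C_1=\{b\}\sqcap A$ and $C_2=\{b\}\sqcap\neg A$. The root is a state. From each successor containing $*:C_1$, the static rules can reach only states containing $b:A$. Such a state still contains $a:\exists r.C_2$, so it needs a successor containing $*:C_2$. Any such successor inherits $b:A$, and is closed because $(\sqcap)$ and (O) yield $b:\neg A$. Hence all successors of the root containing $*:C_1$ are closed, and then so is the root.

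**Example 4.2.** Let $\mathcal A=\{a:{\geq}2\,r.A,\ a:\forall r.\{b\}\}$. Rule (Q) leads to a state $\Gamma$ containing $a:{\leq}1\,r.\{b\}$. Every pair in $\mathit{Succ}(\Gamma(a))$ is counted both by ${\geq}2\,r.A$ and by ${\leq}1\,r.\{b\}$. The system has no solution, so $\Gamma$ and the root are closed.

**Remark 4.3.** The July 2014 arXiv version of [11] adds ${\leq}1\,r.\{b\}$ only when it passes a relevance test. As printed, that test looks for universal restrictions only in the TBox. It therefore adds nothing in Example 4.2, and $b$ can be counted twice. The test is an optimization which, as the authors note, can be dropped. We do not use it.

### 4.4 Properties of the Tableaux

**Lemma 4.4 (Complexity).** *A tableau for $KB$ can be constructed in time $2^{O(N^3)}$, for unary as well as binary coding of numbers. Every order of rule applications ends after $2^{O(N^3)}$ steps.*

**Theorem 4.5 (Soundness and Completeness).** *Let $KB$ be a $\mathcal{SHOQ}$ knowledge base in the normal form of Section 2.1, and consider any tableau for it. Then $KB$ is satisfiable iff the root is not closed.*

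Both are proved in the Appendix. The decision procedure normalizes its input, constructs a tableau and inspects the root.

**Corollary 4.6.** *This tableau procedure decides satisfiability of $\mathcal{SHOQ}$ knowledge bases in deterministic exponential time, whether numbers are coded in unary or in binary.*

By Lemma A.2, the procedure may also answer "satisfiable" earlier, as soon as some nonempty set of expanded nodes supports all its members. This plays the part of the status *open* in [11].

## 5 Conclusions

Five static rules, one transitional rule and one closing rule give an ExpTime tableau procedure for $\mathcal{SHOQ}$, also for binary numbers. Because named parts only grow, a single maximal choice in the completeness proof replaces re-expansion and relative statuses.

The price is that one set of concepts may occur in several nodes with different named parts, whereas [11] keeps one node and records its status relative to each ABox node. The sets $\mathit{Succ}(X)$ and the systems $\mathit{ILC}(X)$ depend only on $X$ and can still be shared. We make no claim about performance in practice.

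## A Appendix: Proofs

### A.1 Complexity

*Proof of Lemma 4.4.* Let $F$ consist of the $O(N)$ subconcepts $C$ of $KB$ and their complements $\overline C$. By inspection of the rules, every concept in a node belongs to $F$ or has one of the forms $\forall t.C$ with $C\in F$, $\{a\}$, $\neg\{a\}$ and ${\leq}1\,r.\{a\}$. This gives $O(N^2)$ concepts, $O(N^3)$ assertions and, by caching, $2^{O(N^3)}$ nodes. Each node is expanded at most once and closed at most once.

A set $\mathit{Succ}(X)$ can be listed in time $2^{O(N^2)}$. The system $\mathit{ILC}(X)$ has $O(N^2)$ constraints, with right-hand sides at most $2^N$. After deleting the variables required to be zero, Lemma 2.1 decides it in time $2^{O(N^3)}$. So one can scan the graph, find the applicable rules and apply one of them in time $2^{O(N^3)}$. ∎

### A.2 Soundness

Call a node *satisfiable* if all its assertions hold in some model of $\mathcal R$ and $\mathcal T$ that also interprets $*$.

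**Lemma A.1.** *No satisfiable node is ever closed.*

*Proof.* Suppose otherwise. Let $\Gamma$ be the first satisfiable node to be closed, and let $\mathcal I$ witness its satisfiability. At that moment no satisfiable node is closed yet. We obtain a contradiction by showing that the satisfiable successors of $\Gamma$ support it.

If $\Gamma$ is a non-state, this is immediate: whenever $\mathcal I$ satisfies the premises of a static rule, it satisfies one of the alternatives.

Let $\Gamma$ be a state. Fix $\alpha$, and put $X=\Gamma(\alpha)$ and $y=\alpha^{\mathcal I}$. For each ${\geq}n\,r.C\in X$, pick $n$ distinct $r$-successors of $y$ in $C^{\mathcal I}$. Let $Z$ be the finite set of all picked elements. For $z\in Z$ define $e_z=\langle\rho_z,Y_z\rangle$ by taking $\rho_z=\{r\mid\langle y,z\rangle\in r^{\mathcal I}\}$, which is upward closed, and making in (Y4) the choices that are true at $z$.

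Every concept of $Y_z$ holds at $z$. This is clear for (Y1), (Y2) and (Y4). For (Y3), each $t$-successor of $z$ is a $t$-successor of $y$ by transitivity, hence an $r$-successor of $y$.

Consequently, a restriction ${\bowtie}n\,r.C\in X$ counts $e_z$ iff $z$ is an $r$-successor of $y$ in $C^{\mathcal I}$. In particular, $e_z\in\mathit{Succ}(X)$. Put $x_e=\sharp\{z\in Z\mid e_z=e\}$. The $\geq$-constraints of $\mathit{ILC}(X)$ hold by the choice of $Z$, and the $\leq$-constraints hold because $y$ satisfies $X$. Finally, if $x_e>0$ then $e=e_z$ for some $z$, and reinterpreting $*$ as $z$ shows that $\Gamma[e]$ is satisfiable. ∎

If $KB$ is satisfiable then so is $\nu$, with any value for $*$. This proves the "only if" part of Theorem 4.5.

### A.3 Completeness

Suppose the root of a tableau is not closed, so that it is live. Since no rule applies to a live node, each live node is expanded and is supported by its non-closed successors, which are live as well. The "if" part of Theorem 4.5 thus follows from the next lemma, applied to the set of live nodes.

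**Lemma A.2.** *If a nonempty set $W$ of expanded nodes supports each of its members, then $KB$ is satisfiable.*

*Proof.* Let $\mathcal B$ be **maximal under inclusion** among the named parts of nodes in $W$. Let $S$ be the set of states in $W$ with named part $\mathcal B$. Then
$$\text{every }\Gamma\in W\text{ with named part }\mathcal B\text{ is included in a member of }S.\tag{1}$$
Indeed, take a maximal $\Gamma'\in W$ including $\Gamma$. It is a state, since a non-state in $W$ has a strictly larger successor in $W$. Its named part includes $\mathcal B$ and hence equals $\mathcal B$.

In particular, $S\neq\emptyset$. As (O) is not pending in a state,
$$\text{if }\Gamma\in S\text{ and }\{a\}\in\Gamma(\alpha)\text{, then }\Gamma(\alpha)\subseteq\mathcal B(a).\tag{2}$$
Note also that every node includes $\mathit{Named}(\nu)$ and contains $*:C$ for all $C\in\mathcal T$, since both kinds of expansion preserve this property. We now define a model $\mathcal I$.

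*Elements.* The domain consists of

- the *named* elements $a^{\mathcal I}=\langle\mathcal B(a),0\rangle$, for $a\in\mathbf I$;
- the *unnamed* elements $\langle\Gamma(*),i\rangle$, for integers $i\geq1$ and $\Gamma\in S$ such that no nominal is a member of $\Gamma(*)$.

Write $L(y)$ for the first component of $y$, and put $A^{\mathcal I}=\{y\mid A\in L(y)\}$. Each $L(y)$ is of the form $\Gamma(\alpha)$ with $\Gamma\in S$. Moreover,
$$\{a\}\in L(y)\quad\text{iff}\quad y=a^{\mathcal I}.\tag{3}$$
The "if" part holds because $a:\{a\}$ is in $\mathcal B$. Conversely, if $\{a\}\in L(y)$ then $y=b^{\mathcal I}$ for some $b$, and (2) gives $\mathcal B(b)\subseteq\mathcal B(a)$. Hence $\{b\}\in\mathcal B(a)$, and (2) gives the reverse inclusion.

*Roles.* For each element $y$, choose $\Gamma\in S$ and $\alpha$ with $L(y)=\Gamma(\alpha)$. Take a solution of $\mathit{ILC}(L(y))$ witnessing that $W$ supports $\Gamma$. List each pair $e$ exactly $x_e$ times, obtaining $e_1,\dots,e_k$ with $e_i=\langle\rho_i,Y_i\rangle$. Each $\Gamma[e_i]$ lies in $W$ and has named part $\mathcal B$, so by (1) it is included in some $\Gamma_i\in S$. Define
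$$z_i=\begin{cases}a^{\mathcal I}&\text{if }\{a\}\in\Gamma_i(*)\text{ for some }a\text{ (choose one)},\\ \langle\Gamma_i(*),i\rangle&\text{otherwise.}\end{cases}$$
In both cases $Y_i\subseteq L(z_i)$; in the first case this uses (2).

Let $E_r$ be the set of all pairs $\langle y,z_i\rangle$ obtained in this way with $r\in\rho_i$. Then $E_r\subseteq E_s$ whenever $r\sqsubseteq_{\mathcal R}s$. With $^+$ denoting transitive closure, put
$$r^{\mathcal I}=E_r\cup\bigcup\{E_t^+\mid t\text{ is transitive and }t\sqsubseteq_{\mathcal R}r\}.$$
This respects the role inclusions and gives $r^{\mathcal I}=E_r^+$ for transitive $r$, so $\mathcal I$ is a model of $\mathcal R$. For simple $r$ it gives $r^{\mathcal I}=E_r$.

*Truth of labels.* We show by induction on the height of $D$ that $D\in L(y)$ implies $y\in D^{\mathcal I}$. For $\top$, $\bot$, $A$, $\neg A$, $\{a\}$ and $\neg\{a\}$, this follows from the definition of $A^{\mathcal I}$, from (3), and from the fact that $(\bot)$ is not pending in a state. For conjunctions and disjunctions it follows because $(\sqcap)$ and $(\sqcup)$ are not pending. Three cases remain, in which $e_i$ and $z_i$ are those chosen for $y$.

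- $D=\forall r.C$. Let $\langle y,z\rangle\in r^{\mathcal I}$. If $\langle y,z\rangle\in E_r$, then $C\in L(z)$ by (Y2). Otherwise there is an $E_t$-path from $y$ to $z$ for a transitive $t\sqsubseteq_{\mathcal R}r$, and it has length at least two because $E_t\subseteq E_r$. By (Y3), every element after $y$ on this path has $\forall t.C$ in its label. Applying (Y2) to the last edge gives $C\in L(z)$. In both cases $z\in C^{\mathcal I}$ by induction.

- $D={\leq}n\,r.C$. Since $r$ is simple, each $r$-successor of $y$ is some $z_i$ with $r\in\rho_i$. If $z_i\in C^{\mathcal I}$, then $\overline C\notin Y_i$ by the induction hypothesis for $\overline C$. So $C\in Y_i$ by (Y4), and $D$ counts $e_i$. The constraint for $D$ allows at most $n$ such indices $i$.

- $D={\geq}n\,r.C$. The constraint for $D$ gives at least $n$ indices $i$ with $r\in\rho_i$ and $C\in Y_i$. For each of them, $z_i$ is an $r$-successor of $y$, and $z_i\in C^{\mathcal I}$ by induction. This suffices if $n=1$. For $n\geq2$ we check that these elements are distinct. Suppose $z_i=z_j$ for two such indices $i\neq j$. An unnamed $z_i$ has second component $i$, so $z_i=z_j=a^{\mathcal I}$ for some $a$. Since (Q) is not pending, ${\leq}1\,r.\{a\}\in L(y)$. Both $Y_i$ and $Y_j$ are subsets of $\mathcal B(a)$, which contains $\{a\}$ and hence not $\neg\{a\}$. By (Y4), both contain $\{a\}$. Thus ${\leq}1\,r.\{a\}$ counts both $e_i$ and $e_j$, contrary to its constraint.

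Finally, $\mathcal T\subseteq L(y)$ for every element $y$, and $\mathcal A\subseteq\mathcal B$. Hence $\mathcal I$ is a model of $KB$. ∎
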